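# How Many Sweeps Does Sketched CPD-ALS Need? Matching Bounds at Rank One

Claude

*Autonomous unpublished manuscript*

## 1. Overview

Aggour, Gittens and Yener (2020, Theorem 2 of the supplement) show that sketched, proximally regularized CPD-ALS reaches an $\varepsilon$-critical point in $O(\varepsilon^{-2})$ sweeps, provided the iterates stay bounded and every solve achieves sufficient decrease. Their convergence argument uses little about tensors beyond smoothness, so one might expect a better exponent. This paper determines when there is one.

We study rank-one approximation of third-order tensors under two conditions, stated in Section 2. Each solve achieves a fixed fraction of the decrease of an exact solve, and the starting point achieves a fixed fraction of the best fit. The worst-case number of sweeps then depends on the **stable rank** $\|\mathcal X\|_F^2/\|\mathcal X\|_2^2$, as Table 1 shows. The exponent changes from 1 to 2 when the stable rank is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

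| Bound $\kappa$ on $\Vert\mathcal X\Vert_F^2$ | Worst-case number of sweeps |
|---|---|
| $9\le\kappa\le L/\log L$ | $\varepsilon^{-1}L^{\Theta(\kappa)}$ |
| $\kappa\ge 44L/\log L$ | $\varepsilon^{-2+o(1)}$ |
| $\kappa\ge CL$ | $\varepsilon^{-2}$, up to a factor $L^{O(1)}$ |
| $\kappa\ge C/\varepsilon$ | $\Theta(\varepsilon^{-2})$ |

*Table 1: Sweeps needed under Assumptions 1 and 2, for fixed $\gamma$ and small $\varepsilon$. Here $L=\log(1/\varepsilon)$ and $\|\mathcal X\|_2=\Theta(1)$. The upper bounds do not depend on the dimensions. Each lower bound holds for every admissible run on the hard instance.*

Section 3 constructs a tensor that forces $\Omega(\varepsilon^{-2})$ sweeps under every rule for choosing sketches and regularization that maintains sufficient decrease. For exact ALS, the bound also holds from a random start. Section 4 shows that, with fresh Gaussian sketches, every such rule needs total sketch size $\Omega(\|\mathcal X\|_F^2\,\varepsilon^{-4})$. Section 5 gives the lower bounds for small stable rank, including a nearly worst-case tensor of polylogarithmic size. Section 6 proves the upper bound.

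**Earlier work.** For a fixed tensor, Uschmajew (2015) proves that rank-one ALS converges, and Hu and Li (2018) give dimension-dependent asymptotic rates. Espig and Khachatryan (2015) give a fixed example with sublinear convergence. These results leave the worst case over tensors open. Indeed, Uschmajew's argument makes the gradient norms summable, so no single tensor witnesses the exponent 2. Wu and Zhou (2022) bound from below the time that power iteration needs to recover a planted component, which is a different goal from criticality.

Lower bounds with exponent 2 are known for general smooth functions (Cartis et al., 2010; Carmon et al., 2020; Zhou et al., 2026), but the hard functions there are not CPD objectives. To our knowledge, neither an $\Omega(\varepsilon^{-2})$ bound for ALS with bounded iterates nor the dependence in Table 1 has been published. Borrowed ideas are credited where they are used.

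## 2. Conditions on the Solves and the Instance

We identify $\mathcal X$ with its trilinear form and write $\|\mathcal X\|_2$ for the maximum of this form over unit vectors. Write an iterate as
$$Y=\mathbf a\otimes\mathbf b\otimes\mathbf c=\rho\,u\otimes v\otimes w,$$
where $u,v,w$ are the normalized factors, and put $\sigma=\mathcal X(u,v,w)$. The objective and the fit are
$$F(Y)=\|\mathcal X-Y\|_F^2,\qquad f(Y)=\|\mathcal X\|_F^2-F(Y)=2\rho\sigma-\rho^2=\sigma^2-(\sigma-\rho)^2. \tag{1}$$

Define $g_1=\|\mathcal X(\cdot,v,w)-\rho u\|$, define $g_2,g_3$ likewise, and let $g^2=g_1^2+g_2^2+g_3^2$. In the notation of Aggour et al., $g_m$ is the projected residual $\|\mathbf{RP}\|_F$ in mode $m$. We call $Y$ **$\varepsilon$-critical** if $g(Y)\le\varepsilon$.

A *solve* changes one factor. A *sweep* consists of solves in modes 1, 2 and 3, and $Y_t$ is the iterate after $t$ sweeps. The letters $c,C$ denote positive absolute constants that may change from line to line.

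**Assumption 1** (Sufficient decrease). *There is a $\gamma\in(0,1]$ such that every solve in mode $m$ lowers $F$ by at least $\gamma g_m^2$, where $g_m$ is evaluated just before the solve.*

**Assumption 2** (Normalization). *$\|\mathcal X\|_2\le2$ and $f(Y_0)\ge3/4$.*

Exact ALS satisfies Assumption 1 with $\gamma=1$. For sufficiently accurate sketches, Assumption 1 is the conclusion of Theorem 1 of Aggour et al. (Their proof gives the constant with $\sqrt\eta$ in place of $\eta$, which makes no difference here.) It therefore covers CPD-MWU with conservative rates, and also rules that choose their sketches with full knowledge of $\mathcal X$.

Assumption 2 can be arranged by rescaling whenever $Y_0$ achieves $3/16$ of the best fit. It makes $\|\mathcal X\|_F^2$ comparable to the stable rank.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and let $\Delta=\|\mathcal X\|_2^2-f(Y_0)\le4$.*

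*(a) Throughout the run, $\sqrt3/2\le\sigma\le2$ and $3/16\le\rho\le4$.*

*(b) Each solve has $g_m^2\le\Delta$ and moves its unit vector by at most $22g_m$. The sum of $g_m^2$ over all solves is at most $\Delta/\gamma$. In particular,*
$$\sum_{t<T}\|v_{t+1}-v_t\|\le22\sqrt{T\Delta/\gamma}. \tag{2}$$

*(c) $f(Y_{t+1})-f(Y_t)\ge c\gamma\,g(Y_t)^2$.*

*Proof.* Part (a) follows from (1) and $f\ge3/4$.

For fixed $v,w$, the objective $F(y\otimes v\otimes w)$ equals $\|y-\mathcal X(\cdot,v,w)\|^2$ plus a constant. An exact solve would thus gain $g_1^2$, and the total gain available is at most $\Delta$. A solve that does not increase $F$ moves $y=\rho u$ by at most $2g_1$. It therefore moves $u$ by at most $4g_1/\rho\le22g_1$. Telescoping and Cauchy–Schwarz complete (b).

For (c), each $g_m$ is $C$-Lipschitz in $(\rho,u,v,w)$. By the step bounds just proved, $g(Y_t)$ is at most $C$ times the sum of the three values $g_m$ met during the next sweep. Now apply Assumption 1. □

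Since $\|\nabla_{\mathbf a}F\|=2\|\mathbf b\|\|\mathbf c\|g_1=2\rho g_1/\|\mathbf a\|$, part (a) shows that $g$ and $\|\nabla F\|$ are comparable whenever the factors are bounded.

Our prescribed starting points all have $\rho_0=\sigma_0$. From such a point, with factors of equal norm, unsketched ALS with regularization $\lambda=10^{-2}$ satisfies the hypotheses of Theorem 2 of Aggour et al. with absolute constants. To check this, let $\mathcal R=\mathcal X-Y$, and use primes for values after a solve. Then
$$\mathbf a'-\mathbf a=\frac{\mathcal R(\cdot,\mathbf b,\mathbf c)}{\|\mathbf b\|^2\|\mathbf c\|^2+\lambda},\qquad \langle\mathcal R',Y'\rangle=\lambda\langle\mathbf a'-\mathbf a,\mathbf a'\rangle .$$
If $\langle\mathcal R,Y\rangle\ge0$, then $\langle\mathbf a'-\mathbf a,\mathbf a\rangle\ge0$. Hence $\|\mathbf a'\|\ge\|\mathbf a\|$ and $\langle\mathcal R',Y'\rangle\ge0$. The factor norms are thus nondecreasing, as is known for $\lambda=0$ (Uschmajew, 2015), and they remain in $[0.95,5]$. So the slowness proved below is not caused by diverging factors or ill-conditioned solves.

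Both of our constructions slightly break a continuous symmetry. The next lemma converts the broken symmetry into a lower bound on $g$.

**Lemma 2.** *If $\Omega_1,\Omega_2,\Omega_3$ are skew-symmetric with norms at most $\omega$, then*
$$\Big|\tfrac{d}{d\theta}\mathcal X(e^{\theta\Omega_1}u,e^{\theta\Omega_2}v,e^{\theta\Omega_3}w)\big|_{\theta=0}\Big|\le\sqrt3\,\omega\,g(Y).$$

*Proof.* Since $\Omega_1u\perp u$, we have $\mathcal X(\Omega_1u,v,w)=\langle\mathcal X(\cdot,v,w)-\rho u,\Omega_1u\rangle$. Its absolute value is at most $\omega g_1$. Sum over the modes. □

## 3. Optimality of the $\varepsilon^{-2}$ Bound

**Theorem 1.** *For every sufficiently small $\varepsilon$, there are $\mathcal X$ and $Y_0$ satisfying Assumption 2, with $\|\mathcal X\|_F^2=\Theta(1/\varepsilon)$, such that every run satisfying Assumption 1 has $g(Y_t)>\varepsilon$ for all $t\le c\gamma\varepsilon^{-2}$.*

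**Theorem 2.** *Fix $\delta\in(0,1)$. There is a $c_\delta>0$ such that, for every sufficiently small $\varepsilon$, some tensor with $\|\mathcal X\|_2\le2$ and dimensions polynomial in $1/\varepsilon$ has the following property. With probability at least $1-\delta$, exact ALS started from independent uniformly random unit factors has $g(Y_t)>\varepsilon$ for all $t\le c_\delta\varepsilon^{-2}$.*

In the construction, the factors of any good approximation are narrow bumps on a circle. A small tilt drives the bumps around the circle, and the trip requires a path of length $\Omega(1/\varepsilon)$ on the unit sphere. By (2), such a path takes $\Omega(\varepsilon^{-2})$ sweeps.

For unsketched ALS, Theorem 1 extends to every target rank. Take the direct sum of $\mathcal X$ with a diagonal tensor of ones, and initialize the extra components exactly. The normal equations then decouple.

**Construction.** Fix $0<\tau\le10^{-4}$, and let $N$ be large in terms of $\tau$. Let $\mathcal V\subset L^2(\mathbb R/2\pi\mathbb Z)$ be the real trigonometric polynomials of degree at most $N$, and let $n=2N+1$. Put
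$$r=\frac{2\pi}{\tau^2N},\qquad B=\{(x,y):\operatorname{dist}(x,y)\le r\},\qquad W(x,y)=\mathbf 1_B(x,y)\,(1+\tau\cos x).$$
Let $G$ act on $\mathcal V\otimes\mathcal V$ by multiplying by $W$ and projecting back orthogonally. It is symmetric, and $\|G\|_2\le1+\tau$.

Let $\phi\in\mathcal V$ be the normalized Dirichlet kernel centered at $\pi/2$. The kernel $\sin(nx/2)/\sin(x/2)$ has squared norm $2\pi n$ and is bounded by $\pi/|x|$ on $[-\pi,\pi]$. So $\phi^2$ has mass at most $2\pi/(rn)\le\tau^2/2$ at distance more than $r/2$ from its center. It follows that
$$\|G(\phi\otimes\phi)-\phi\otimes\phi\|\le\|(W-1)\,\phi\otimes\phi\|\le2\tau. \tag{3}$$
The same bound holds for every translate of $\phi$.

Mode 1 is $\mathcal V\otimes\mathcal V$. Modes 2 and 3 are $\mathcal V\oplus\mathbb R^H$, with vectors written $v=(v^\circ,v')$. For $H\ge0$ and $0\le s\le N^{-3}$, define
$$\mathcal X(u,v,w)=\langle u,G(v^\circ\otimes w^\circ)\rangle+s\,\langle u,\phi\otimes\phi\rangle\langle v',w'\rangle. \tag{4}$$
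Then $\|\mathcal X\|_2\le2$. The second term serves only to steer a random start.

We write $v(x)$ for $v^\circ(x)$. A point is a *center* of a unit vector $v$ if the arc of radius $r$ around it carries mass at least $0.99$ under $v(x)^2dx$.

**Lemma 3.** *If $f(Y_0)\ge0.998$ and $\pi/2$ is a center of $v_0$, then every run on (4) satisfying Assumption 1 has $g(Y_t)>\tau/(10N)$ for all $t\le c\gamma\tau^4N^2$.*

*Proof.* First we localize the factors. Every iterate, including those within a sweep, has $\sigma\ge\sqrt{0.998}$. Hence $\langle u,\mathbf 1_B\,v^\circ\otimes w^\circ\rangle\ge\sigma-\tau-s\ge0.998$, which gives
$$\iint_Bv(x)^2w(y)^2\ge0.996,\qquad\|u-\mathbf 1_B\,v^\circ\otimes w^\circ\|\le0.07. \tag{5}$$
By averaging, both $v$ and $w$ have centers. For any choice of these centers, the product of the two arcs has mass at least $0.98$, so it meets $B$. The centers are therefore within $3r$ of each other.

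Choose centers $x_t$ of $v_t$, with $x_0=\pi/2$. Both $(v_t,w_t)$ and $(v_{t+1},w_t)$ occur during the run, so $\operatorname{dist}(x_t,x_{t+1})\le6r$.

Next we bound the travel time. If $\operatorname{dist}(x_t,x_{t'})>2r$, the two arcs are disjoint. Then $\langle v_t,v_{t'}\rangle\le2\sqrt{0.01}$, so $\|v_t-v_{t'}\|\ge1$.

Let $T$ be the first time, if there is one, at which $\operatorname{dist}(x_T,\pi/2)>\pi/4$. Divide $[0,T]$ into blocks, ending a block as soon as the center is more than $2r$ from its position at the start of that block. Each block displaces the center by at most $8r$. So there are at least $\pi/(32r)-1$ complete blocks, and each contributes at least 1 to the left side of (2). This gives $T>c\gamma\tau^4N^2$.

Finally, let $t<T$. Translate the arguments of $u$, $v^\circ$ and $w^\circ$ by $\theta$, leaving $v',w'$ fixed. The generators have norms at most $2N$. Since $B$ is invariant, the derivative of (4) at $\theta=0$ is at least
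$$\tau\iint_B\sin x\;u(x,y)v(x)w(y)-2Ns.$$
For large $N$, we have $\sin x\ge1/2$ on the arc around $x_t$. By (5), the integral is at least $0.986/2-0.01-0.07>0.41$. The derivative is thus at least $0.4\tau$, and Lemma 2 gives $g(Y_t)\ge0.4\tau/(2\sqrt3N)>\tau/(10N)$. □

*Proof of Theorem 1.* Take $\tau=10^{-4}$, $s=0$, $N=\lfloor\tau/(10\varepsilon)\rfloor$ and any $H$. Start from $u_0=\phi\otimes\phi$, $v_0=w_0=\phi$ and $\rho_0=\sigma_0$. By (3), $f(Y_0)\ge(1-2\tau)^2$, so Lemma 3 applies.

It remains to estimate the norm. An orthonormal basis $(e_j)$ of $\mathcal V$ satisfies $\sum_je_j(y)^2=n/2\pi$. So, for unit $v\in\mathcal V$,
$$\sum_j\|G(v\otimes e_j)\|^2\le\frac n{2\pi}\iint W^2\,v(x)^2\le\frac{4nr}{\pi}\le C.$$
In the other direction, the $n$ translates of $\phi$ by multiples of $2\pi/n$ are orthonormal, and each satisfies (3). Together these facts give
$$\|\mathbf X_{(2)}\|_2\le C,\qquad n/2\le\|\mathcal X\|_F^2\le Cn, \tag{6}$$
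where $\mathbf X_{(2)}$ is the mode-2 unfolding. □

*Proof of Theorem 2.* Take $s=N^{-3}$ and $H=N^{10}$. Represent $v_0,w_0$ as normalized standard Gaussian vectors $\xi,\zeta$. Let $M$ be $G(\phi\otimes\phi)$ viewed as a matrix, so that $\|M-\phi\phi^T\|_F\le2\tau$.

In this proof, implied constants depend on $\delta$ but not on $\tau$ or $N$. By Markov's inequality and Gaussian anti-concentration, the following hold together with probability at least $1-\delta$:
$$\|\xi^\circ\|,\|\zeta^\circ\|=O(\sqrt N),\qquad\|(M-\phi\phi^T)\zeta^\circ\|=O(\tau),$$
$$|\langle\xi',\zeta'\rangle|,\ \|\zeta'\|=\Theta(\sqrt H),\qquad|\langle\phi,\zeta^\circ\rangle|=\Theta(1).$$
Changing the sign of $\xi$ or $\zeta$ does not change $Y_1,Y_2,\dots$. So we may assume that $\langle\xi',\zeta'\rangle>0$ and $\beta=\langle\phi,\zeta^\circ\rangle>0$. Choose $\tau$ small in terms of $\delta$, and then $N\ge\tau^{-2}$ large.

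In the first solve, $\mathcal X(\cdot,\xi,\zeta)=\Theta(N^2)\,\phi\otimes\phi+O(N)$. Hence $u_1=\phi\otimes\phi+O(1/N)$. The next two solves normalize $p=\mathcal X(u_1,\cdot,\zeta)$ and $q=\mathcal X(u_1,p,\cdot)$, which satisfy
$$p^\circ=M\zeta^\circ+O(N^{-1/2})=\beta\phi+O(\tau),\qquad\|p'\|=\Theta(N^2),$$
$$q^\circ=M^Tp^\circ+O(1/N)=\beta\phi+O(\tau),\qquad\|q'\|=O(1/N).$$
Thus $w_1=\phi+O(\tau)$ and $\mathcal X(\cdot,p,q)=\beta^2\phi\otimes\phi+O(\tau)$. It follows that $u_2=\phi\otimes\phi+O(\tau)$, and then (3) gives $v_2,w_2=\phi+O(\tau)$ and $f(Y_2)\ge1-O(\tau)$. Lemma 3 therefore applies from $Y_2$ onward.

The two earlier iterates are not critical either. First,
$$g_1(Y_0)\ge1-s-2\|\zeta^\circ\|/\|\zeta'\|>1/2.$$
Second, $\rho_1=\|q\|/\|p\|=O(N^{-2})$, so $g_2(Y_1)\ge\|\mathcal X(u_1,\cdot,w_1)\|-\rho_1>1/2$. Taking $N=\lfloor\tau/(10\varepsilon)\rfloor$ finishes the proof. □

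## 4. Total Sketch Size under Adaptive Rules

The sketch size prescribed by Aggour et al. is proportional to $\|\mathbf R\|_F^2/\|\mathbf{RP}\|_F^2$. This is of order $F/\varepsilon^2$ when the projected residual is of order $\varepsilon$. One could hope that an adaptive rule needs such large sketches in only a few of its $\varepsilon^{-2}$ sweeps. For Gaussian sketches, we show that the two costs multiply.

Consider rules of the following kind. For each solve, the rule chooses a size $\ell$ using $\mathcal X$ and the entire history, and draws a fresh Gaussian sketch $S$ with $\ell$ columns. It then solves the sketched proximal problem with any $\lambda\in[0,\infty)$, which may depend on $S$. It may discard the result and draw again, as guarded CPD-MWU does. Every accepted solve must satisfy Assumption 1.

**Theorem 3.** *Fix $\gamma$, let $\varepsilon$ be sufficiently small, and take the instance of Theorem 1. For any such rule, the probability of reaching an $\varepsilon$-critical $Y_t$ with total sketch size below $c\gamma^4\|\mathcal X\|_F^2\varepsilon^{-4}$ is at most $\varepsilon$.*

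The padding dimension $H$ is arbitrary in this instance. So the unsketched systems can be made larger than this entire budget.

*Proof.* Consider a solve in mode 2. Let $p$ be the unit vector $w\otimes u$, and let $R=\mathbf X_{(2)}-\rho vp^T$. Write $Rp=g_2e$ with $e$ a unit vector.

The change in $\rho v$ is a positive multiple of $RSS^Tp$, so we may scale $S$ to have standard normal entries. Put $\chi=\|S^Tp\|$. Since $S^Tp$ and $(I-pp^T)S$ are independent,
$$RSS^Tp=\chi\,(\chi g_2e+z),\qquad z=\mathbf X_{(2)}(I-pp^T)\xi,$$
where $\xi$ is a standard Gaussian vector.

Let $z_\perp$ be the part of $z$ orthogonal to $e$. By (6), $\mathbb E\|z_\perp\|^2\ge n/2-C$, and $z$ is a $C$-Lipschitz function of $\xi$. Gaussian concentration shows that, conditionally on the history,
$$\|z_\perp\|\ge\sqrt n/2,\qquad|\langle z,e\rangle|\le\sqrt{\gamma n}/4,\qquad\chi^2\le2\ell+n \tag{7}$$
except with probability $Ce^{-c\gamma n}$. Since $n=\Theta(1/\varepsilon)$, with probability at least $1-\varepsilon$ the bounds (7) hold for all of the first $\varepsilon^{-6}$ sketches drawn in mode 2. Drawing more sketches than this already exceeds the budget.

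A step $y$ lowers $F$ by $2g_2\langle y,e\rangle-\|y\|^2\le g_2^2\cos^2\angle(y,e)$. Under (7) the step is nonzero, so acceptance requires $g_2>0$ and $\cos^2\angle(y,e)\ge\gamma$. Hence $\chi g_2+|\langle z,e\rangle|\ge\sqrt\gamma\,\|z_\perp\|$, and so
$$2\ell+n\ge\frac{\gamma n}{16g_2^2}.$$

By Theorem 1, at least $T=\lfloor c\gamma\varepsilon^{-2}\rfloor$ such solves must be accepted. Their values $g_2^2$ sum to at most $4/\gamma$. Cauchy–Schwarz now gives
$$\sum_{t\le T}(2\ell_t+n)\ge\gamma^2nT^2/64.$$
For small $\varepsilon$, the term $nT$ is at most half of the right side. The claim follows from (6). □

## 5. Hard Tensors of Small Stable Rank

**Theorem 4.** *Let $\varepsilon$ be sufficiently small and $L=\log(1/\varepsilon)$. In each case below there is an instance satisfying Assumption 2 on which every run satisfying Assumption 1 has $g(Y_t)>\varepsilon$ for all $t\le c\gamma T$.*

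*(a) For any $\kappa\ge9$, the instance has $\|\mathcal X\|_F^2\le\kappa$ and*
$$T=\varepsilon^{-1}\min\big\{L^{\kappa/44},\ \varepsilon^{-1}e^{-\sqrt L}\big\}.$$

*(b) The instance has size $O(L^2)\times O(L)\times O(L)$, with $\|\mathcal X\|_F^2=O(L)$ and $T=\varepsilon^{-2}L^{-C}$.*

In part (b), $F(Y_0)=O(L)$. So the gradient bound $O(\sqrt{F(Y_0)/T})$ of Aggour et al. is attained, up to logarithmic factors, by a tensor with only polylogarithmically many entries.

The construction behaves like a train of $k$ gears, each turning $d$ times as fast as the previous one. Turning the first gear by a constant angle makes the last one travel a distance of order $d^{k-1}$. Repeated multiplication of frequencies also underlies Nesterov's Chebyshev–Rosenbrock function (see Jarre, 2013). Our task is to realize it in a trilinear form, at a cost in $\|\mathcal X\|_F^2$ that does not grow with $d$.

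**Construction.** Fix $k\ge2$ and an odd $d\ge3$, and set
$$\alpha=10^{-3}(kd)^{-5},\qquad\mu=\frac{\alpha}{8k},\qquad Q=d^{k-1},\qquad0<\tau\le\mu^{4d}.$$
A complex coordinate stands for two real ones. The modes have the following coordinates.

- Mode 1 has a real coordinate $u_*$, complex coordinates $u_{ij}$ for $i\ne j$ in $\{1,\dots,k\}$, and complex coordinates $y_{i,j}$ for $i<k$ and even $j$ with $1<j<d$.
- Mode 2 has complex coordinates $z_1,\dots,z_k$, and $y_{i,j}$ for $i<k$ and odd $j$ with $1<j<d$.
- Mode 3 has complex coordinates $w_1,\dots,w_k$.

With the conventions $y_{i,1}=z_i$ and $y_{i,d}=z_{i+1}$, define the real trilinear forms
$$\mathcal B=u_*\sum_i\operatorname{Re}(z_i\bar w_i)+\frac1k\sum_{i\ne j}\operatorname{Re}(\bar u_{ij}z_iw_j),$$
$$\mathcal Z=\mathcal B+\alpha\sum_{i<k}\sum_{j=1}^{d-1}\operatorname{Re}(\bar y_{i,j+1}\,y_{i,j}\,w_i),\qquad\mathcal X=\mathcal Z+\tau u_*\operatorname{Re}(z_1w_1).$$
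We call the terms with coefficient $\alpha$ *links*.

Put $\eta=\alpha kd+\tau\le2\cdot10^{-3}(kd)^{-4}$. We have $\|\mathcal B\|_F^2\le2k+4$ and $\|\mathcal X-\mathcal B\|_F\le2\eta$. Hence $\|\mathcal X\|_F^2\le2k+5$.

The form $\mathcal Z$ is invariant under a one-parameter group of rotations. The group fixes $u_*$, rotates $z_i$ and $w_i$ at speed $d^{i-1}$, rotates $y_{i,j}$ at speed $jd^{i-1}$, and rotates $u_{ij}$ at speed $d^{i-1}+d^{j-1}$. All speeds are at most $2Q$.

**Lemma 4.** *The value $\sigma_*=\|\mathcal Z\|_2$ lies in $[1,1.1]$. Suppose unit vectors satisfy $u_*\ge0$ and $\mathcal Z(u,v,w)\ge\sigma_*-\tau$. Then $u_*\ge1/4$ and $|z_i||w_i|\ge1/(2k)$ for all $i$. Moreover, modulo $2\pi$,*
$$|\arg z_i-\arg w_i|\le0.01,\qquad|\arg z_{i+1}-d\arg z_i|\le0.01. \tag{8}$$

*Proof.* Let $\hat u,\hat v,\hat w$ be the unit vectors obtained by replacing each coordinate by its modulus. This replacement does not decrease any term of $\mathcal Z$.

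First we control the large coordinates. Put $m_i=|z_i||w_i|$ and $m=\sum_im_i\le1$, and let $b^2=1+k^{-2}-k^{-3}$. For all unit $v,w$,
$$\begin{aligned}\|\mathcal B(\cdot,\hat v,\hat w)\|^2&\le m^2+k^{-2}\Big(1-\sum_im_i^2\Big)\\&=b^2-(1-k^{-3})(1-m^2)-k^{-2}\sum_i(m_i-m/k)^2.\end{aligned} \tag{9}$$
The value $b^2$ is attained at $z_i=w_i=k^{-1/2}$, and the links vanish at the corresponding maximizer of $\mathcal B$. Hence $1\le b\le\sigma_*\le b+\eta\le1.1$.

Under the hypothesis, $\mathcal B(\hat u,\hat v,\hat w)\ge b-\eta$. So the two subtracted terms in (9) sum to at most $3\eta$. This gives $m\ge1-4\eta$ and $|m_i-m/k|\le k\sqrt{3\eta}\le0.01/k$, and therefore $m_i\ge1/(2k)$. Also $1-\eta\le\mathcal B(\hat u,\hat v,\hat w)\le u_*+1/k$, so $u_*\ge1/4$.

Next we show that the coordinates in the links are not too small. Let $q$ be one of $\hat u,\hat v,\hat w$, and let $p$ be the contraction of $\mathcal Z$ with the other two. Since $\|p\|\le\sigma_*$ and $\langle p,q\rangle\ge\sigma_*-\tau$, we have $\|p-\sigma_*q\|\le2\sqrt\tau$.

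Apply this in the mode containing $y_{i,j+1}$. The entry of $p$ indexed by $\operatorname{Re}y_{i,j+1}$ is a sum of nonnegative terms. One of them is $\alpha|y_{i,j}||w_i|\ge4\mu|y_{i,j}|$. Therefore
$$2|y_{i,j+1}|\ge4\mu|y_{i,j}|-2\mu^{2d}.$$
Starting from $|y_{i,1}|\ge1/(2k)\ge\mu$, induction gives $|y_{i,j}|\ge\mu^j$.

Finally we control the phases. The difference $\mathcal Z(\hat u,\hat v,\hat w)-\mathcal Z(u,v,w)$ is at most $\tau$. It is a sum of nonnegative quantities $A(1-\cos\psi)$, where $A$ is the amplitude of a term and $\psi\in[-\pi,\pi]$ is its phase. Each link, and each term $u_*\operatorname{Re}(z_i\bar w_i)$, has $A\ge\mu^{2d}$. These terms thus have $1-\cos\psi\le\mu^{2d}$, and so $|\psi|\le3\mu^d$.

This proves the first bound in (8). Summing the phases of the $d-1$ links from $z_i$ to $z_{i+1}$, and replacing $\arg w_i$ by $\arg z_i$, proves the second with error at most $6d\mu^d\le0.01$. □

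**Lemma 5.** *If $\varepsilon\le d^{-k}(kd)^{-50d}$, then $\tau$ and $Y_0$ can be chosen so that Assumption 2 holds and every run satisfying Assumption 1 has $g(Y_t)>\varepsilon$ for all $t\le c\gamma\,d^{k-1}/(k^3\varepsilon)$.*

*Proof.* Set $\tau=20kQ\varepsilon$. Since $\mu\ge(kd)^{-12}$, the hypothesis gives $\tau\le\mu^{4d}$.

Take a maximizer of $\mathcal Z$ with nonnegative real coordinates, and apply the group element with parameter $\pi/4$. The last term of $\mathcal X$ vanishes at the resulting point. Start there, with $\rho_0=\sigma_*$. Then $f(Y_0)=\sigma_*^2$ and $\Delta\le(\sigma_*+\tau)^2-\sigma_*^2\le3\tau$.

Every iterate has $\sigma\ge\sigma_*$, and hence $\mathcal Z\ge\sigma_*-\tau$. Replacing $(u,w)$ by $(-u,-w)$ changes neither $Y$ nor $v$. So Lemma 4 applies to every iterate.

Let $\vartheta_i(t)$ be the real lift of $\arg z_i$ that starts at $d^{i-1}\pi/4$ and has increments in $(-\pi,\pi]$. Since $|z_i|\ge1/(2k)$, Lemma 1(b) gives
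$$|\vartheta_i(t+1)-\vartheta_i(t)|\le2\pi k\|v_{t+1}-v_t\|\le44\pi k\sqrt{3\tau}<\frac1{d+1}. \tag{10}$$
The quantity $\vartheta_{i+1}-d\vartheta_i$ starts at zero and changes by less than 1 per sweep. By (8), it is always within $0.01$ of $2\pi\mathbb Z$. It therefore stays within $0.01$ of zero. Dividing by $d^i$ and summing gives $|\vartheta_1-\vartheta_k/Q|\le0.01$.

By (2) and the first inequality in (10), $|\vartheta_k(t)-\vartheta_k(0)|\le Q/10$ whenever $t\le c\gamma Q^2/(k^2\tau)$. With our choice of $\tau$, this is the claimed range of $t$.

In this range $|\vartheta_1-\pi/4|\le0.11$, so $\arg(z_1w_1)$ is within $0.23$ of $\pi/2$. The derivative of $\mathcal X$ along the group then has absolute value
$$2\tau u_*\operatorname{Im}(z_1w_1)\ge2\tau\cdot\frac14\cdot\frac{0.9}{2k}>\frac{\tau}{5k}.$$
Lemma 2 with $\omega=2Q$ gives $g(Y_t)>\tau/(20kQ)=\varepsilon$. □

*Proof of Theorem 4.* For (a), let $d$ be the odd integer in $[L^{1/3},L^{1/3}+2)$, and put
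$$k=\min\Big\{\Big\lfloor\frac{\kappa-5}2\Big\rfloor,\ \Big\lfloor\frac{L-\sqrt L/2}{\log d}\Big\rfloor\Big\}.$$
For large $L$ we have $2\le k\le L$ and $50d\log(kd)\le\sqrt L/2$, so Lemma 5 applies.

If the first entry attains the minimum, then $k-1\ge\kappa/11$. Since $k^3\le8^{k-1}$, we obtain
$$d^{k-1}/k^3\ge(d/8)^{k-1}\ge L^{\kappa/44}.$$
Otherwise, $d^{k-1}/k^3\ge e^{L-\sqrt L/2}/(d^2L^3)\ge e^{L-\sqrt L}$.

For (b), take $d=3$ and the largest $k$ with $3^k(3k)^{150}\le1/\varepsilon$. Then $k\le L$ and $3^{k-1}/k^3\ge\varepsilon^{-1}L^{-C}$. □

## 6. A Dimension-Free Upper Bound

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $\|\mathcal X\|_F^2\le\kappa$. If $L=\log(1/\varepsilon)\ge2$, then the number of indices $t$ with $g(Y_t)>\varepsilon$ is at most*
$$\frac C{\gamma\varepsilon}\min\big\{L^{C\kappa},\ \varepsilon^{-1}\big\}.$$

Theorems 1, 4 and 5 together give Table 1. At fixed stable rank, the rate $T^{-1/2}$ improves to $(\log T)^{O(\kappa)}/T$ with no change to the algorithm. Theorem 4(a) shows that the exponent of the logarithm must grow linearly in $\kappa$.

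The proof confines the fits of nearly critical points to a few short intervals, as in Yomdin's (1983) quantitative Sard theorem. To remove the dimension, we apply a Lyapunov–Schmidt reduction to the leading singular subspaces of the unfoldings.

We use two published facts. Let the real zero set of a polynomial of degree at most $D$ in $p\ge2$ variables lie in a ball of radius 3. Then it has at most $(CD)^p$ connected components (Milnor, 1964). Moreover, any two points of one component are joined within it by a path of length at most $(CD)^p$ (D'Acunto and Kurdyka, 2006).

**Lemma 6.** *In the setting of Theorem 5, let $\varepsilon\le s\le1/2$. The values $f(Y)$ over all rank-one $Y$ with $f(Y)\ge3/4$ and $g(Y)\le s$ can be covered by $\Lambda$ intervals of length $\Lambda s$, where $\Lambda\le L^{C\kappa}$.*

*Proof.* First we pass to a cubic potential. For $\omega=(\omega_1,\omega_2,\omega_3)$, let
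$$\Phi(\omega)=\tfrac12\omega^T\omega-\mathcal X(\omega_1,\omega_2,\omega_3).$$
Then $\nabla\Phi(\omega)=\omega-q(\omega)$, where $q(\omega)$ lists the three contractions of $\mathcal X$ with two of the blocks.

Given $Y$ as in the statement, put $\omega_Y=(u,v,w)/\sigma$. We have $\sigma^2\ge3/4$, and $\sigma u$ is the projection of $\mathcal X(\cdot,v,w)$ onto $u$. Hence
$$\|\omega_Y\|\le2,\qquad\|\nabla\Phi(\omega_Y)\|\le\tfrac43s,\qquad\Phi(\omega_Y)=\frac1{2\sigma^2}. \tag{11}$$

Next we eliminate all but $O(\kappa)$ variables. In each mode, take the span of the left singular vectors of the unfolding whose singular values exceed $1/100$. Let $\mathcal U$ be the direct sum of these three spans, and let $P$ be the orthogonal projector onto it. Then $\dim\mathcal U\le3\cdot10^4\kappa$. For real or complex $\omega$,
$$\|(I-P)q(\omega)\|\le\|\omega\|^2/100,\qquad\|(I-P)q'(\omega)\|_2\le\|\omega\|/50. \tag{12}$$

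Let $x$ lie in the complexification of $\mathcal U$, with $\|x\|<8$. By (12), the map $y\mapsto(I-P)q(x+y)$ sends the closed unit ball of the complexified $\mathcal U^\perp$ into itself, with Lipschitz constant at most $1/2$. Its fixed point $y(x)$ is a uniform limit of polynomials with real coefficients, so it is holomorphic and is real for real $x$.

Define $\Psi(x)=\Phi(x+y(x))$. Splitting vectors into real and imaginary parts and using $\|\mathcal X\|_2\le2$ shows that $|\Psi|\le C$. Also $\nabla\Psi(x)=P\nabla\Phi(x+y(x))$, because $(I-P)\nabla\Phi$ vanishes at $x+y(x)$.

By Cauchy's estimates, the term of degree $j$ in the Taylor series of $\Psi$ is bounded by $C(\|x\|/8)^j$. The remainder after degree $D$ is thus at most $C2^{-D}$ on the complex ball of radius 4. Applying Cauchy's estimates again, there is a real polynomial $h$ of degree $D=O(L)$ with
$$|h-\Psi|\le s,\qquad\|\nabla h-\nabla\Psi\|\le s\qquad\text{on }\|x\|\le2.$$

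Write $\omega_Y=x+y$ with $x=P\omega_Y$. By (11) and (12), $\|y\|\le\frac43s+0.04\le1$. The contraction property then gives $\|y-y(x)\|\le\frac83s$. Since $\Phi$ and $\nabla\Phi$ are $C$-Lipschitz on the ball of radius 3, there is an absolute constant $C_1$ such that
$$\|\nabla h(x)\|\le C_1s,\qquad\Big|h(x)-\frac1{2\sigma^2}\Big|\le C_1s. \tag{13}$$

Finally we cover the values. Every such $x$ lifts to the set
$$\Big\{(x,\beta_1,\beta_2)\in\mathcal U\times\mathbb R^2:\ \|x\|^2+\beta_1^2=4,\quad\frac{\|\nabla h(x)\|^2}{(C_1s)^2}+\beta_2^2=1\Big\}.$$
This set lies in the ball of radius 3. Summing the squares of its two equations shows that it is the zero set of one polynomial of degree $O(L)$ in $O(\kappa)$ variables. By the two cited facts, it has at most $L^{C\kappa}$ components, and points of one component are joined by paths of length at most $L^{C\kappa}$.

Along these paths $\|\nabla h\|\le C_1s$. So $h$ varies by at most $C_1sL^{C\kappa}$ on each component. By (13), the values $1/(2\sigma^2)$ have a covering of the required kind.

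On the range $3/4\le\sigma^2\le4$, the quantity $\sigma^2$ is a Lipschitz function of $1/(2\sigma^2)$. Also $|\sigma-\rho|\le g_1\le s$, so (1) gives $|f-\sigma^2|\le s^2$. The covering therefore transfers to $f$ after enlarging $C$. □

*Proof of Theorem 5.* Lemma 1(c) gives the bound $C/(\gamma\varepsilon^2)$ directly. It also shows that at most $C/\gamma$ indices have $g(Y_t)>1/2$.

Now fix $s=2^{-j}\in[\varepsilon,1/2]$, and consider the indices with $s/2<g(Y_t)\le s$. By Lemma 1(c) and monotonicity, their fits are pairwise separated by at least $c\gamma s^2$. By Lemma 6, the number of these indices is at most
$$\Lambda\Big(1+\frac{\Lambda s}{c\gamma s^2}\Big)\le\frac{C\Lambda^2}{\gamma s}.$$
Summing over $s$ gives $C\Lambda^2/(\gamma\varepsilon)$, which is the remaining bound. □

## References

Aggour, K. S., Gittens, A., and Yener, B. Adaptive sketching for fast and convergent canonical polyadic decomposition. In *ICML*, PMLR 119, 2020. Theorem numbers refer to the supplementary material.

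Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

Cartis, C., Gould, N. I. M., and Toint, Ph. L. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20(6):2833–2852, 2010.

D'Acunto, D. and Kurdyka, K. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.*, 38(6):951–965, 2006.

Espig, M. and Khachatryan, A. Convergence of alternating least squares optimisation for rank-one approximation to high order tensors. arXiv:1503.05431, 2015.

Hu, S. and Li, G. Convergence rate analysis for the higher order power method in best rank one approximations of tensors. *Numer. Math.*, 140:993–1031, 2018.

Jarre, F. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.*, 28(3), 2013.

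Milnor, J. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.*, 15:275–280, 1964.

Uschmajew, A. A new convergence proof for the higher-order power method and generalizations. *Pac. J. Optim.*, 11(2):309–321, 2015. arXiv:1407.4586.

Wu, Y. and Zhou, K. Lower bounds for the convergence of tensor power iteration on random overcomplete models. arXiv:2211.03827, 2022.

Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264:495–515, 1983.

Zhou, H., Liu, C., and Suzuki, T. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.
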